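# On the Graphoid and Global Markov Properties of Additive Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chun, and Zhao (2014) proved that additive conditional independence is a semi-graphoid, and left open whether the graph it defines has the global Markov property. We determine how much positivity is needed for this relation to be a graphoid. Let $c_*$ be the quantile function of the copula density under the independence copula. If $\int_0^{1/2}\sqrt{c_*(u)}\,du/u=\infty$, then the relation is a compositional graphoid and the global Markov property holds, even if the additive precision operator is unbounded. The test is sharp: every lower bound on $c_*$ with a convergent integral admits a counterexample to both conclusions. A positive density alone suffices if and only if there are at most five variables. We also characterize the decomposable graphs for which a positive density makes the pairwise and global properties equivalent.

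**Key words and phrases**

Additive conditional independence; additive precision operator; copula density; decomposable graph; global Markov property; graphoid; intersection axiom; rearrangement

## 1 Introduction

A statistical network is usually constructed one pair of nodes at a time, but it is interpreted through separation between sets of nodes. For conditional independence, a classical result connects the two. A positive joint density yields the intersection axiom, and a semi-graphoid with this axiom, called a graphoid, has equivalent pairwise and global Markov properties. See Pearl and Paz (1986) and Lauritzen (1996, Chapter 3). We study the corresponding question for additive conditional independence (ACI), which replaces conditioning by projection on to additive functions.

Specifically, let $X=(X^1,\dots,X^p)$ be a random vector and $\mathcal G$ an undirected graph on $\Gamma=\{1,\dots,p\}$. Write $A\perp_{\rm a}B\mid C$ for ACI of the subvectors indexed by $A$ and $B$ given the subvector indexed by $C$. The *pairwise* additive Markov property is

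$$i\perp_{\rm a}j\mid \Gamma\setminus\{i,j\}\quad\text{whenever } i\ne j \text{ are not adjacent},\tag{1}$$

and the *global* additive Markov property is

$$A\perp_{\rm a}B\mid C\quad\text{whenever } C \text{ separates } A \text{ from } B.\tag{2}$$

If the statement in (1) holds for the nonadjacent pairs and for no others, then $X$ follows the additive semi-graphoid model, written $X\sim\mathrm{ASG}(\mathcal G)$.

Li, Chun, and Zhao (2014, Theorem 2) proved that ACI is a semi-graphoid. Using the additive precision operator (APO), they obtained (2) when $A,B,C$ partition $\Gamma$, and asked whether it holds in general. ACI has since been developed by Lee, Li, and Zhao (2016), Li and Solea (2018), Lee, Liu, Li, and Zhao (2020), and Lin, Lee, Zhang, Li, and Xue (2026). The last of these papers also justifies the graph by the semi-graphoid axioms, and identifies it under assumptions that make the APO bounded.

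When the APO is bounded, sums of additive families are closed and direct, and intersection follows as it does for a nonsingular Gaussian vector. This covers copula densities bounded away from zero. For the closedness of such sums, see Rüschendorf and Thomsen (1998) and Feshchenko (2016). However, the APO can be unbounded when the density is positive, and to our knowledge the graphoid question has not been studied in that case.

We prove three results for the fully nonparametric additive families.

1. ACI is a compositional graphoid, and (1) implies (2), if the copula density passes an integral test. The test is sharp. For example, a lower bound of order $\log^{-\beta}(1/u)$ on the $u$th quantile of the copula density suffices in every dimension exactly when $\beta\le2$.
2. Under positivity alone, intersection holds for conditioning sets with at most two elements, and can fail with three. Thus the classical theorem carries over to ACI exactly when $p\le5$.
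3. Under positivity alone, (1) implies (2) for every graph without a certain kind of separator. Among decomposable graphs this condition is also necessary.

The difference between two and three goes back to Simons (1977), who showed that the expectation of a sum of two variables, when it exists, is determined by their marginal distributions, while this fails for three. We use the truncation argument behind his theorem. Our examples are built on the triples $(2^n,2^n,-2^{n+1})$ of Puccetti, Rigo, Wang, and Wang (2019, Example 2.6). The proof of the integral test pairs truncations with an orthogonal element. This idea is familiar from Zhikov's (2013) criterion for the density of smooth functions in weighted Sobolev spaces; see also Ambrosio, Pinamonti, and Speight (2019).

In section 2 we reduce intersection to a property of additive spaces. In section 3 we give the integral test and its converse. Sections 4 and 5 treat the global Markov property and the APO, and section 6 describes what remains open. The proofs are collected in the Appendix.

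## 2 Graphoid axioms and additive conditional independence

Let $P$ be the distribution of $X$. Norms and inner products are those of $L_2(P)$. Let $\mathcal A_i$ be the space of all square-integrable functions of $X^i$. This is the case of main interest in Li, Chun, and Zhao (2014), and it is the closure of the family generated by a Gaussian kernel. We include the constants, which has no effect on ACI. When a statement is made for *arbitrary families*, $\mathcal A_i$ may be any closed subspace of this space that contains the constants.

For $S\subseteq\Gamma$, let $\mathcal A_S$ be the closure of $\sum_{i\in S}\mathcal A_i$, with $\mathcal A_\emptyset$ the constants. Let $\Pi_S$ be the projection on to $\mathcal A_S$. We write $-i$ for $\Gamma\setminus\{i\}$, and $123$ for $\{1,2,3\}$, and so on.

**Definition 1.** For disjoint $A,B,C\subseteq\Gamma$, we write $A\perp_{\rm a}B\mid C$ iff $(I-\Pi_C)\mathcal A_A\perp(I-\Pi_C)\mathcal A_B$.

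This is the third form of ACI in Theorem 1 of Li, Chun, and Zhao (2014), with closures taken so that the projections exist. The space $\mathcal A_{B\cup C}\ominus\mathcal A_C$ is the closure of $(I-\Pi_C)\mathcal A_B$. Hence

$$A\perp_{\rm a}B\mid C\iff \mathcal A_{A\cup C}\ominus\mathcal A_C\perp\mathcal A_{B\cup C}\ominus\mathcal A_C\iff \Pi_{B\cup C}\mathcal A_A\subseteq\mathcal A_C.\tag{3}$$

Their Theorem 2 says that ACI is a semi-graphoid. That is, it is symmetric in $A$ and $B$, and $A\perp_{\rm a}B\cup C\mid D$ holds iff both $A\perp_{\rm a}B\mid C\cup D$ and $A\perp_{\rm a}C\mid D$ hold. This equivalence combines weak union, decomposition, and contraction.

**Definition 2.** A semi-graphoid is a *graphoid* if it satisfies condition 1 below for all disjoint $A,B,C,D$, and a *compositional graphoid* (Sadeghi and Lauritzen, 2014) if it satisfies both conditions:

1. (intersection) $A\perp_{\rm a}B\mid C\cup D$ and $A\perp_{\rm a}C\mid B\cup D$ imply $A\perp_{\rm a}B\cup C\mid D$;
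2. (composition) $A\perp_{\rm a}B\mid D$ and $A\perp_{\rm a}C\mid D$ imply $A\perp_{\rm a}B\cup C\mid D$.

Intersection concerns whether variables that can be dropped from an additive function one at a time can also be dropped together. We give this property a name.

**Definition 3.** A set $D\subseteq\Gamma$ is *exact* if the space $\mathcal N_D=\mathcal A_\Gamma\cap\bigcap_{i\notin D}\mathcal A_{-i}$ equals $\mathcal A_D$.

**Proposition 1.** *For arbitrary families, ACI satisfies composition, and it satisfies intersection whenever $D$ is exact.*

The APO exists as a bounded operator when, for some $\lambda>0$,

$$\operatorname{var}\Big(\sum_if_i\Big)\ge\lambda\sum_i\operatorname{var}(f_i)\quad\text{for all }f_i\in\mathcal A_i.\tag{4}$$

In that case each member of $\mathcal A_\Gamma$ has square-integrable components, unique up to constants, so every set is exact. Without (4), a limit of additive functions can have components that are not square-integrable and that nearly cancel. The next section determines when this matters.

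## 3 Relation with the copula density

Let $Q$ be the product of the marginal distributions of $X$, and let $c$ be the density, with respect to $Q$, of the absolutely continuous part of $P$. For continuous marginals, $c$ is the copula density on the original scale. We call $X$ *positive* if $c>0$ $Q$-almost everywhere. This holds whenever $X$ has a strictly positive joint density or mass function on a product space. Let

$$c_*(u)=\inf\{t:Q(c\le t)\ge u\},\qquad 0<u<1.$$

Throughout, $\varphi:(0,1)\to(0,\infty)$ is nondecreasing, and

$$\mathcal I(\varphi)=\int_0^{1/2}\frac{\sqrt{\varphi(u)}}{u}\,du.$$

For a random variable $Z$, let $Z^*(u)=\inf\{t\ge0:P(|Z|>t)\le u\}$ be its decreasing rearrangement. The following weakening of (4) discounts the largest values of each component.

**Definition 4.** The vector $X$ is *$\varphi$-regular* if there is $K<\infty$ such that

$$\int_0^1f_i^*(u)^2\varphi(u)\,du\le K\|f\|^2,\qquad i\in\Gamma,\tag{5}$$

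whenever $f=b+f_1+\dots+f_p$, where $b$ is a constant and each $f_i\in\mathcal A_i$ has $0$ as a median.

**Lemma 1.** *If (4) holds, then $X$ is $\varphi$-regular with $\varphi=1$. If $X$ is positive, then it is $\varphi$-regular with $\varphi(u)=c_*(u/2)$.*

**Lemma 2.** *If $X$ is $\varphi$-regular and $g\in\mathcal N_D$, then $g=b+\sum_{i\in D}g_i$ almost surely, where $b$ is a constant, $g_i$ is a measurable function of $X^i$, and $\int_0^1g_i^*(u)^2\varphi(u)\,du<\infty$.*

We can now strengthen the semi-graphoid theorem.

**Theorem 1.** *Suppose $X$ is $\varphi$-regular.*

1. *Every set with at most two elements is exact. Hence ACI is a compositional graphoid if $p\le5$.*
2. *If $\mathcal I(\varphi)=\infty$, then every set is exact, and ACI is a compositional graphoid for every $p$.*

*In particular, part 1 applies to every positive $X$, and part 2 applies whenever $\mathcal I(c_*)=\infty$.*

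Part 2 reaches beyond bounded precision operators. On $\{1,2,\dots\}^p$ with $p\ge2$, take probabilities proportional to

$$2^{-x^1}\mathbf 1\{x^1=\dots=x^p\}+2^{-(x^1+\dots+x^p)}\big(\max_ix^i\big)^{-2}.$$

The marginal probabilities are of order $2^{-n}$, so $c_*(u)$ is at least a constant times $\log^{-2}(1/u)$ for small $u$, and $\mathcal I(c_*)=\infty$. But $\mathbf 1\{X^1=n\}-\mathbf 1\{X^2=n\}$ has variance $O(2^{-n}n^{-2})$, so (4) fails.

The next theorem shows that neither part of Theorem 1 can be improved.

**Theorem 2.** *Suppose $\mathcal I(\varphi)<\infty$. Then there is a positive $X=(X^1,\dots,X^6)$ with $\liminf_{u\to0}c_*(u)/\varphi(u)>0$ such that*

$$6\perp_{\rm a}4\mid1235\quad\text{and}\quad6\perp_{\rm a}5\mid1234\quad\text{hold, but}\quad6\perp_{\rm a}45\mid123\quad\text{fails}.\tag{6}$$

The example extends to any $p>6$ by adding independent variables, which changes neither $c_*$ nor the relations among the first six. It is discrete, but can be made continuous. Replace each value of $X^i$ by a subinterval of $(0,1)$ whose length is its probability, and sample uniformly and independently within these intervals. The functions thereby added to $\mathcal A_i$ are orthogonal to all the other families, so ACI and $c_*$ are unchanged.

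**Corollary 1.**

1. *ACI is a graphoid for every positive $p$-dimensional $X$ iff $p\le5$.*
2. *For $p\ge6$, ACI is a graphoid for every $X$ with $\liminf_{u\to0}c_*(u)/\varphi(u)>0$ iff $\mathcal I(\varphi)=\infty$.*

A convenient sufficient condition is that $M=\int\exp(\lambda c^{-1/2})\,dQ$ be finite for some $\lambda>0$. Markov's inequality then gives $c_*(u)\ge\lambda^2\log^{-2}(M/u)$. The exponent $1/2$ cannot be replaced by any $\alpha\in(0,1/2)$, as Theorem 2 shows with $\varphi(u)=\log^{-\beta}(e/u)$ and $2<\beta<1/\alpha$.

## 4 Global additive Markov property

For a given separation in the graph, only the separator needs to be exact.

**Theorem 3.** *For arbitrary families, suppose (1) holds and $C$ is exact. Then $A\perp_{\rm a}B\mid C$ for all $A$ and $B$ separated by $C$.*

This answers the question of Li, Chun, and Zhao (2014, section 5). The global property follows from (1) under (4), for arbitrary families. For the full families it also follows when $\mathcal I(c_*)=\infty$, and positivity alone gives it for separators with at most two elements. In general, however, it is false. In Theorem 2 the set $123$ separates $6$ from $45$ in the ASG graph, so (2) fails even for a partition. Both equivalences in Corollary 1 therefore remain true with "(1) implies (2)" in place of "ACI is a graphoid".

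We next ask for which graphs positivity is enough. A component of $\mathcal G-C$ is *full* if it contains a neighbor of every node in $C$.

**Definition 5.** A set $C$ is a *thick separator* if $|C|\ge3$, the graph $\mathcal G-C$ has at least two full components, and its full components contain at least three nodes in total.

Forests, cycles, and graphs with at most five nodes have no thick separators. The next proposition supplies the two basic obstructions.

**Proposition 2.** *For each list below there is a positive, countably valued $X=(X^1,\dots,X^6)$ such that each listed pair is ACI given the other four variables, while $4\perp_{\rm a}5\mid123$ fails:*

1. *the pairs $45$, $46$, $56$;*
2. *the pairs $45$, $16$, $26$, $36$, $46$.*

*In both cases $(X^1,X^2,X^3)$ satisfies (4).*

The last assertion shows that these failures do not come from taking closures. Suppose the middle condition in (3) is read with unclosed sums. The valid statements remain valid because the spaces become smaller, and the failing statement still fails because $\mathcal A_1+\mathcal A_2+\mathcal A_3$ is already closed.

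Recall that a graph is *decomposable* if it has no chordless cycle of length four or more.

**Theorem 4.**

1. *If $\mathcal G$ has no thick separator, then (1) implies (2) for every positive $X$.*
2. *If $\mathcal G$ is decomposable and has a thick separator, then some positive $X\sim\mathrm{ASG}(\mathcal G)$ violates (2).*

## 5 Unbounded additive precision operators

Exactness also governs the description of ACI by zero blocks of the APO. Let $J$ map a tuple $(f_1,\dots,f_p)$ of centered members of the families to its sum, regarded as a centered member of $\mathcal A_\Gamma$. The additive covariance operator is $J^*J$. The adjoint $J^*r=(\Pi_1r,\dots,\Pi_pr)$ is injective, because $J$ has dense range. We can therefore always define the bilinear form

$$\Theta(J^*r,J^*s)=\langle r,s\rangle$$

on the range of $J^*$. Under (4), this is the form of the APO $(J^*J)^{-1}$. We write $\Theta_{AB}=0$ if $\Theta(u,v)=0$ for all $u,v$ in its domain with $u_i=0$ for $i\notin A$ and $v_i=0$ for $i\notin B$.

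**Theorem 5.** *For arbitrary families and any partition $(A,B,C)$ of $\Gamma$, the relation $A\perp_{\rm a}B\mid C$ holds iff $\Theta_{AB}=0$ and $\mathcal A_{A\cup C}\cap\mathcal A_{B\cup C}=\mathcal A_C$. The second condition is automatic if $C$ is exact. It cannot be dropped for all positive $X$, even when $p=5$.*

Thus Theorem 6 of Li, Chun, and Zhao (2014) holds without a bounded inverse when $\mathcal I(c_*)=\infty$, and also when $X$ is positive and $|C|\le2$.

## 6 Conclusions

For conditional independence, any positive density gives a graphoid. For ACI this is true up to five variables. Beyond that, a lower bound on the quantiles of the copula density suffices precisely when it passes the integral test. The same test decides whether separation in an ASG graph can always be read as ACI.

The classification of graphs is complete only in the decomposable case. Part 1 of Theorem 4 holds for all graphs, but our converse uses a triangle inside the separator. We do not know whether every graph with a thick separator admits a counterexample; the complete bipartite graph $K_{3,3}$ is one undecided case. Estimation with an unbounded APO is another natural problem.

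## Appendix: proofs

We use the following standard facts about rearrangements (Bennett and Sharpley, 1988).

- $P\{|Z|>Z^*(u)\}\le u$, and $E(|Z|;F)\le\int_0^{P(F)}Z^*$ for every event $F$.
- If $Z_n\to Z$ almost surely, then $Z^*\le\liminf Z_n^*$.
- (Hardy) If $Z\in L_2$, then $Z^{**}(u)=u^{-1}\int_0^uZ^*$ belongs to $L_2(0,1)$.
- (Hardy–Littlewood) If $Z,W\ge0$ and $W_*$ is the quantile function of $W$, then $E(ZW)\ge\int_0^1Z^*W_*$.

### Proof of Proposition 1

If $(I-\Pi_D)\mathcal A_A$ is orthogonal to $\mathcal A_B$ and to $\mathcal A_C$, then it is orthogonal to their closed sum. This is composition.

By (3), the hypotheses of intersection give $\Pi_{B\cup C\cup D}\mathcal A_A\subseteq\mathcal A_{C\cup D}\cap\mathcal A_{B\cup D}$. Each $i\notin D$ is missing from $C\cup D$ or from $B\cup D$, so this intersection lies in $\mathcal N_D=\mathcal A_D$. Now apply (3) again. ∎

### Proof of Lemma 1

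A median is within one standard deviation of the mean. Hence $\int_0^1(f_i^*)^2=Ef_i^2\le2\operatorname{var}(f_i)$, and the first assertion follows from (4).

For the second, fix $t\ge0$ and $z\in\mathbb R$. If $|z|\le t/2$, then $P(|f_i+z|>t/2)\ge P(|f_i|>t)$. If $|z|>t/2$, then $P(|f_i+z|>t/2)\ge1/2$, because $0$ is a median of $f_i$. Since $f_i$ and $f-f_i$ are independent under $Q$,

$$Q(|f|>t/2)\ge\tfrac12P(|f_i|>t).$$

Thus the rearrangement $f^*_Q$ of $f$ under $Q$ satisfies $f_Q^*(u/2)\ge f_i^*(u)/2$. By the Hardy–Littlewood inequality,

$$\|f\|^2\ge\int f^2c\,dQ\ge\int_0^{1/2}f_Q^*(u)^2c_*(u)\,du\ge\frac18\int_0^1f_i^*(u)^2c_*(u/2)\,du.$$

Finally, $c_*>0$ on $(0,1)$ because $X$ is positive. ∎

### Proof of Lemma 2

Since $f_i^*$ is nonincreasing, (5) implies

$$f_i^*(u)^2\le K\|f\|^2\Big/\int_0^u\varphi.\tag{7}$$

Choose $f^n=b_n+\sum_if_i^n\to g$ in $L_2$, where each $f_i^n\in\mathcal A_i$ has median $0$. By (7), after passing to a subsequence,

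$$P\big(|f_i^{n+1}-f_i^n-m_i^n|>2^{-n}\big)\le2^{-n},$$

where $m_i^n$ is a median of $f_i^{n+1}-f_i^n$. By the Borel–Cantelli lemma, $f_i^n-\sum_{l<n}m_i^l$ converges almost surely. The sequence $(f_i^n)_n$ is tight by (7), so the constants $\sum_{l<n}m_i^l$ are bounded.

Along a further subsequence, therefore, $f_i^n\to g_i$ almost surely for each $i$. Then $b_n$ converges to some $b$, and $g=b+\sum_ig_i$. Fatou's lemma and (5) give the integrability of $(g_i^*)^2\varphi$.

If $i\notin D$, there are additive sums $\tilde f^n\to g$ with no $i$th component. The $i$th component of $f^n-\tilde f^n$ is $f_i^n$, so (7) shows that $f_i^n\to0$ in probability. Hence $g_i=0$. ∎

### Proof of Theorem 1

Let $g\in\mathcal N_D$. After subtracting a constant, write $g=\sum_{i\in D}g_i$ as in Lemma 2. Let $T_sx=\max\{-s,\min(x,s)\}$. Then $g^{(s)}=\sum_{i\in D}T_sg_i$ belongs to $\mathcal A_D$ and converges to $g$ almost surely as $s\to\infty$.

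**Part 1.** The map $T_s$ is odd and 1-Lipschitz, so $|T_sx+T_sy|\le|x+y|$. If $|D|\le2$, then $|g^{(s)}|\le|g|$, and dominated convergence gives $g\in\mathcal A_D$. In a nontrivial instance of intersection, $A,B,C$ are nonempty, so $|D|\le p-3$. Proposition 1 now gives the assertion for $p\le5$.

**Part 2.** Suppose $h=g-\Pi_Dg\ne0$. Then $M=\max_{i\in D}|g_i|$ is not essentially bounded. We have $\langle h,g^{(s)}\rangle=0$, while $g^{(s)}=g$ on $\{M\le s\}$ and $|g^{(s)}|\le ps$ everywhere. Therefore

$$|E(hg;M\le s)|\le ps\,E(|h|;M>s).$$

As $s\to\infty$, the left side tends to $\langle h,g\rangle=\|h\|^2$.

Take $s=s(u)=\max_{i\in D}g_i^*(u)$, which tends to infinity as $u\to0$. Since $P\{M>s(u)\}\le pu$, for small $u$ we have

$$E\{|h|;M>s(u)\}\le\int_0^{pu}h^*\le pu\,h^{**}(u).$$

Consequently, for all small $u$,

$$\frac{\|h\|^2}{2p^2}\,\frac{\sqrt{\varphi(u)}}{u}\le s(u)\sqrt{\varphi(u)}\;h^{**}(u).$$

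The function $s(u)\sqrt{\varphi(u)}$ is square-integrable by Lemma 2, and $h^{**}$ is square-integrable by Hardy's inequality. So the right side is integrable, contradicting $\mathcal I(\varphi)=\infty$. Hence $D$ is exact, and Proposition 1 applies.

The last assertion follows from Lemma 1. Indeed, $\mathcal I(c_*)=\infty$ forces $c_*>0$, and divergence is unaffected by replacing $u$ with $u/2$. ∎

### Proof of Theorem 2

We first construct five variables such that $\xi=X^1+X^2+X^3$ satisfies

$$\xi\in\mathcal A_{1234}\cap\mathcal A_{1235},\qquad\xi\notin\mathcal A_{123},\qquad\xi=\Pi_{12345}h\ \text{ for a bounded }h.\tag{8}$$

**Step 1: numerical sequences.** By monotonicity, $\mathcal I(\varphi)<\infty$ implies $\sum_n\sqrt{\varphi(2^{-n-1})}<\infty$. For $n\ge0$, put

$$e_n=\gamma\big\{\sqrt{\varphi(2^{-n-1})}+(n+1)^{-2}\big\},\qquad\mu_n=4^{-n}/e_n,$$

where $\gamma>0$ makes $\sum_ne_n\le1/2$. Then $e_n$ decreases, and

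$$4^{-n}\le\mu_n\le\gamma^{-1}(n+1)^24^{-n},\qquad\mu_{n-1}\le4\mu_n.\tag{9}$$

Choose $1\le n_1<n_2<\cdots$ with $\sum_{m>n_k}e_m\le4^{-k}/2$. Split $L=\{n_1,n_2,\dots\}$ into two infinite sets $L_4$ and $L_5$. Define

$$\tau_n=\sum_{m>n}e_m+\sum_{k:\,n_k>n}4^{-k}\quad(n\ge0),\qquad\delta_n=\tau_{n-1}-\tau_n\quad(n\ge1).$$

Then $\tau_0<1$ and $\tau_n\downarrow0$. Since $\tau_{n_k}\le4^{-k}(1/2+1/3)$, we also have

$$\delta_n\ge e_n\ \text{ for }n\ge1,\qquad\delta_n\ge\tau_n\ \text{ for }n\in L.\tag{10}$$

Finally, let $\theta_n=1+\frac12\sum_{m\ge n}\tau_me_m\in[1,5/4]$ and $t_n=2^n\theta_n$. The $t_n$ increase strictly, and

$$2t_n-t_{n+1}=2^n\tau_ne_n,\qquad\mu_n(2t_n-t_{n+1})=2^{-n}\tau_n.\tag{11}$$

**Step 2: the distribution.** Each of $x^1,x^2,x^3$ ranges over $\{0\}\cup\{\pm t_n:n\ge0\}$. For $k=4,5$, the coordinate $x^k$ ranges over $\{0\}\cup\{\pm t_n:n\in L_k\}$. Let $\ell(x)$ be the largest $n$ such that some coordinate of $x$ is $\pm t_n$, with $\ell(0)=0$. Set $q(0)=1$ and $q(\pm t_n)=\mu_n$, and define

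$$\Lambda_0\{x\}=\gamma'e_{\ell(x)}^2\prod_{k=1}^5q(x^k).$$

Since $q$ is summable and $e_n^2\mu_n=4^{-n}e_n$, we can choose $\gamma'>0$ so that $\Lambda_0(|x^k|=t_n)\le4^{-n}e_n/4$ for all $k$ and $n$.

For $n\ge1$, put

$$\beta_n=\sum_{d=1}^3\Lambda_0(|x^d|=t_n),\qquad w_n=\frac{2^{-n}\tau_n}{t_n}\mathbf 1\{n\in L\},\qquad s_n=\frac{2^{1-n}\delta_n}{t_n}-w_n-\beta_n.$$

By (10), each of $\beta_n$ and $w_n$ is at most $2^{-n}\delta_n/t_n$. So $s_n\ge0$.

Let $v_n$ be $(t_n,0)$ for $n\in L_4$, $(0,t_n)$ for $n\in L_5$, and $(0,0)$ otherwise. Let $a_n=(t_n,t_n,-t_{n+1},v_n)$. Write $[x]$ for the uniform distribution on the orbit of $x$ under permutations of the first three coordinates and the map $x\mapsto-x$. Define

$$\Lambda_1=\Lambda_0+\sum_{n\ge1}\big\{w_n[(-t_n,0,0,v_n)]+s_n[(t_n,0,0,0,0)]\big\},\qquad\Lambda=\Lambda_1+\sum_{n\ge0}\mu_n[a_n].$$

Let $(X^1,\dots,X^5)$ have distribution proportional to the finite measure $\Lambda$. By construction,

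$$\sum_{d=1}^3\Lambda_1(|x^d|=t_n)=2^{1-n}\delta_n/t_n,\qquad n\ge1.\tag{12}$$

Since $\sum_n\delta_n\theta_n<\infty$, each of $x^1,x^2,x^3$ belongs to $L_2(\Lambda_1)$. By (11), $\mu_n\xi(a_n)^2=\tau_n^2e_n$ is summable. Hence $\xi\in L_2(\Lambda)$.

**Step 3: $\xi\in\mathcal A_{123k}$ for $k=4,5$.** Let $\psi_n=\mathbf 1_{\{t_n\}}-\mathbf 1_{\{-t_n\}}$. For $n\in L_k$, consider the bounded additive function

$$f^n=\sum_{d=1}^3x^d\mathbf 1\{|x^d|\le t_n\}-t_{n+1}\psi_n(x^k).$$

On the orbit of $a_m$ it equals $\xi$ if $m\le n$, and $0$ if $m>n$. Its squared distance from $\xi$ under $\Lambda-\Lambda_1$ is therefore $\sum_{m>n}\tau_m^2e_m$, which tends to $0$.

In $L_2(\Lambda_1)$, the first term of $f^n$ converges to $\xi$. The second has squared norm at most $t_{n+1}^24^{-n}(\tau_n+e_n)$, which tends to $0$. Thus $f^n\to\xi$ in $L_2(\Lambda)$ along $L_k$.

**Step 4: $\xi\notin\mathcal A_{123}$.** Call a function *admissible* if it is square-integrable, odd under $x\mapsto-x$, and symmetric in $x^1,x^2,x^3$. Let $\Psi_n=\sum_{d=1}^3\psi_n(x^d)$. By the symmetries of $\Lambda$, an admissible function is orthogonal to $\mathcal A_{123}$ iff it is orthogonal to every $\Psi_n$. For $k=4,5$, it is orthogonal to $\mathcal A_k$ iff it is orthogonal to $\psi_n(x^k)$ for every $n\in L_k$. Note that $\Psi_n(a_n)=2$, $\Psi_n(a_{n-1})=-1$, and $\Psi_n(a_m)=0$ for all other $m$.

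Let $\chi$ be the admissible function supported on the orbit of $(t_0,0,0,0,0)$ with $\int\chi\Psi_0\,d\Lambda=1$. It is bounded, it is orthogonal to all the other test functions just listed, and $\int\chi\xi\,d\Lambda=t_0$.

Let $z$ be the admissible function supported on the orbits of the $a_n$ with $z(a_n)=2^{-n}/\mu_n$. These orbits also carry $\Lambda_0$-mass, so let $\tilde z$ be the density of $z\,(\Lambda-\Lambda_1)$ with respect to $\Lambda$. It is admissible, with $\int\tilde z^2d\Lambda\le\sum_ne_n$. Moreover,

$$\int\tilde z\,\Psi_0\,d\Lambda=2,\qquad\int\tilde z\,\Psi_n\,d\Lambda=2\cdot2^{-n}-2^{1-n}=0\quad(n\ge1).$$

Hence $\tilde z-2\chi\perp\mathcal A_{123}$. However,

$$\int(\tilde z-2\chi)\xi\,d\Lambda=\sum_{n\ge0}2(\theta_n-\theta_{n+1})-2\theta_0=-2.$$

So $\xi\notin\mathcal A_{123}$.

**Step 5: $\xi$ is the projection of a bounded function.** The measure $\Lambda_0$ is invariant under a change of sign of any one coordinate, so products of odd functions of different coordinates have zero $\Lambda_0$-integral. By (11) and (12), for $n\ge1$,

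$$\int\xi\Psi_n\,d\Lambda=2\cdot2^{-n}\tau_n-2^{1-n}\tau_{n-1}+2^{1-n}\delta_n=0.$$

For $k=4,5$ and $n\in L_k$,

$$\int\xi\,\psi_n(x^k)\,d\Lambda=2^{-n}\tau_n-w_nt_n=0.$$

With $h=(\int\xi\Psi_0\,d\Lambda)\chi$, it follows that $h-\xi\perp\mathcal A_{12345}$. Together with Steps 3 and 4, this proves (8).

**Step 6: the sixth variable.** Choose $\varepsilon>0$ with $|\varepsilon h|\le1/2$. Given the first five variables, let $X^6=\pm1$ with probabilities $(1\pm\varepsilon h)/2$. Then $\mathcal A_6$ is spanned by $1$ and $X^6$, and $\Pi_{12345}X^6=\varepsilon\xi$. So (6) follows from (3) and (8).

**Step 7: the density bound.** By (9) and Step 2, $\Lambda(|x^k|=t_n)\le7\mu_n$ for all $k$ and $n$. Thus each of the first five marginals is at most a constant times $q$. Since $\Lambda\ge\Lambda_0$ and the conditional probabilities of $X^6$ are at least $1/4$, we have $c\ge\kappa e_{\ell(x)}^2$ for some $\kappa>0$. By (9),

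$$Q(c<\kappa e_n^2)\le Q(\ell>n)=o(2^{-n}).$$

For large $n$ and $2^{-n-2}<u\le2^{-n-1}$, this gives $c_*(u)\ge\kappa e_n^2\ge\kappa\gamma^2\varphi(u)$. ∎

### Proof of Theorem 3

By decomposition, we may enlarge $A$ and $B$ so that $A,B,C$ partition $\Gamma$ and no edge joins $A$ to $B$.

Let $\mathcal R_i=\mathcal A_\Gamma\ominus\mathcal A_{-i}$, which is the closure of $(I-\Pi_{-i})\mathcal A_i$. If $i\ne j$ are not adjacent, then (1) and (3) give $\mathcal R_i\subseteq\mathcal A_{-j}$, so $\mathcal R_i\perp\mathcal R_j$. Let $\mathcal R_A$ and $\mathcal R_B$ be the closed spans of these spaces over $A$ and $B$. Then

$$\mathcal A_\Gamma=\mathcal R_A\oplus\mathcal R_B\oplus\mathcal N_C=\mathcal R_A\oplus\mathcal R_B\oplus\mathcal A_C.$$

Since $\mathcal A_A\perp\mathcal R_B$, we have $(I-\Pi_C)\mathcal A_A\subseteq\mathcal R_A$. Likewise $(I-\Pi_C)\mathcal A_B\subseteq\mathcal R_B$, and the two are orthogonal. ∎

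### Proof of Proposition 2

**Step 1: the first three variables.** Let $Y=(X^1,X^2,X^3)$ take values in $\{(-2)^n:n\ge0\}^3$. Let $F_n$ consist of the three permutations of $((-2)^n,(-2)^n,(-2)^{n+1})$. Give weight $2^{-n}$ to each point of $F_n$ and weight $\exp(-|y|_1)$ to every other point $y$, and normalize. The sum $\xi=X^1+X^2+X^3$ vanishes on each $F_n$, so it is square-integrable.

With $o=(1,1,1)$, the function

$$z=\sum_{n\ge0}(-2)^{-n}\frac{\mathbf 1_{F_n}}{P(F_n)}-\frac23\,\frac{\mathbf 1_{\{o\}}}{P(Y=o)}$$

is square-integrable. The quantity $E\{z;X^d=(-2)^n\}$ equals $\frac23(-2)^{-n}+\frac13(-2)^{1-n}=0$ for $n\ge1$, and $\frac23-\frac23=0$ for $n=0$. But $\langle z,\xi\rangle=-2$. Hence $\xi\notin\mathcal A_{123}$.

Let $\mathcal M=\mathcal A_{123}+\operatorname{span}(\xi)$, with projection $\Pi$, and put

$$g_n=(-2)^{-n-1}\sum_{d=1}^3X^d\,\mathbf 1\{|X^d|>2^n\}.$$

Then $\xi-(-2)^{n+1}g_n\in\mathcal A_{123}$, so $g_n\in\mathcal M$. The difference $g_n-\mathbf 1_{F_n}$ vanishes on every $F_m$ and wherever $|y|_1\le2^n$. Elsewhere its absolute value is at most $|y|_1$. Therefore

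$$\|g_n-\mathbf 1_{F_n}\|=o(8^{-n}).\tag{13}$$

**Step 2: a sequence of conditional probabilities.** Assign each $m\ge1$ to the class $k\in\{4,5,6\}$ with $k\equiv m\pmod3$. We construct integers $1\le n_1<n_2<\cdots$ and functions $h_m$ of $Y$, each constant outside a finite set, such that

$$0<h_m<1,\qquad|h_m-\mathbf 1_{F_{n_m}}|\le2\cdot8^{-n_m}.\tag{14}$$

Let $\mathcal F_k^m$ be the span of the products of distinct $h_r$ with $r\le m$ in class $k$, including the empty product. We also require

$$\langle u,(I-\Pi)v\rangle=0\quad\text{for }u\in\mathcal F_k^m,\ v\in\mathcal F_l^m,\ k\ne l.\tag{15}$$

This is true for $m=0$. Suppose it holds for $m-1$, and let $m$ be in class $k$. Let $\mathcal W$ be the finite-dimensional span of the products $u\cdot(I-\Pi)v$ with $u\in\mathcal F_k^{m-1}$, $v\in\mathcal F_l^{m-1}$, and $l\ne k$. Its members have mean zero by (15). Since $\mathcal F_k^m=\mathcal F_k^{m-1}+h_m\mathcal F_k^{m-1}$, it suffices to make $h_m$ orthogonal to $\mathcal W$.

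Each such $u$ equals a constant $u_\infty$ on $F_n$ for all large $n$. So, by (13),

$$\langle\mathbf 1_{F_n},u\cdot(I-\Pi)v\rangle=u_\infty\langle\mathbf 1_{F_n}-g_n,(I-\Pi)v\rangle=o(8^{-n}).$$

Choose a basis $(w_r)$ of $\mathcal W$, and finitely supported functions $\phi_r$ with $\langle\phi_r,w_s\rangle=\mathbf 1\{r=s\}$. These exist because no nonzero member of $\mathcal W$ is orthogonal to all finitely supported functions. Set

$$h_m=8^{-n}+(1-2\cdot8^{-n})\Big\{\mathbf 1_{F_n}-\sum_r\langle\mathbf 1_{F_n},w_r\rangle\phi_r\Big\}.$$

Then $h_m\perp\mathcal W$. The sum over $r$ is uniformly $o(8^{-n})$, so (14) holds if $n=n_m$ is large enough. This completes the induction.

**Step 3: the first list.** Given $Y$, let $B_1,B_2,\dots$ be independent Bernoulli variables with means $h_m(Y)$. For $k=4,5,6$, let $X^k$ be the sequence of the $B_m$ in class $k$. By (14), $\sum_mh_m(y)<\infty$ for each $y$. Thus almost surely only finitely many $B_m$ equal $1$, and every such pattern has positive conditional probability. So $X$ is countably valued and positive. We may label its values by integers.

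For $m$ in class $k$ and $n=n_m$, the function $\xi-(-2)^{n+1}(g_n-B_m)$ belongs to $\mathcal A_{123k}$. By (13) and (14), its distance from $\xi$ is $O(2^n8^{-n/2})$, which tends to $0$. Hence $\xi\in\mathcal A_{123k}$, and

$$\mathcal A_{123k}=\mathcal M\oplus\mathcal E_k,\qquad\mathcal E_k=\overline{(I-\Pi)\mathcal A_k}.\tag{16}$$

Let $f$ and $g$ be functions of finitely many $B_m$ from classes $k$ and $l$ respectively, where $k\ne l$. Put $u=E(f\mid Y)$ and $v=E(g\mid Y)$. Conditional independence and (15) give

$$\langle(I-\Pi)f,(I-\Pi)g\rangle=\langle u,(I-\Pi)v\rangle=0.$$

By density, $\mathcal E_4,\mathcal E_5,\mathcal E_6$ are mutually orthogonal. Consequently $\Pi_{-k}\mathcal A_k\subseteq\mathcal M$ for $k=4,5,6$. By (3) and (16), the pairs $45$, $46$, $56$ are ACI given the rest.

On the other hand, the nonzero function $\xi-\Pi_{123}\xi$ lies in both $\mathcal A_{1234}\ominus\mathcal A_{123}$ and $\mathcal A_{1235}\ominus\mathcal A_{123}$. So $4\perp_{\rm a}5\mid123$ fails.

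**Step 4: the second list.** Keep the first five variables. Let $X^6$ now be a copy of $X^5$ in which each $B_m$ is flipped with probability $8^{-n_m}$, independently of everything else. The vector is again countably valued and positive, and the approximation in Step 3 again gives $\mathcal M\subseteq\mathcal A_{1236}$.

For $f\in\mathcal A_6$, the conditional expectation $E(f\mid X^1,\dots,X^5)$ belongs to $\mathcal A_5$. This has two consequences. First, $6\perp_{\rm a}1234\mid5$, which gives the pairs $16$, $26$, $36$, $46$ by weak union. Second, $\mathcal E_4\perp\mathcal A_6$. Hence $\Pi_{-4}\mathcal A_4\subseteq\mathcal M\subseteq\mathcal A_{1236}$, which gives the pair $45$.

**Step 5: $Y$ satisfies (4).** Let $f=f_1+f_2+f_3$ with $f_d\in\mathcal A_d$. Write $f_d(n)$ for the value of $f_d$ at $(-2)^n$, and let $\sigma(n)=\sum_df_d(n)$. The sequence norm $|a|=\{\sum_n2^{-n}a(n)^2\}^{1/2}$ is equivalent to each marginal $L_2$ norm. It satisfies $|a(\cdot+1)|\le\sqrt2\,|a|$, with equality if $a(0)=0$.

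The three values of $f$ on $F_n$ are $u_d(n)=\sigma(n)+f_d(n+1)-f_d(n)$, so $|u_d|=O(\|f\|)$. Their sum is $2\sigma(n)+\sigma(n+1)$, which gives $(2-\sqrt2)|\sigma|=O(\|f\|)$. Therefore

$$(\sqrt2-1)\,|f_d-f_d(0)|\le|f_d(\cdot+1)-f_d|=|u_d-\sigma|=O(\|f\|).$$

Applying this to centered $f$ proves (4). ∎

### Proof of Theorem 4

**Part 1.** Call $S\subseteq\Gamma$ *split* if two of its nodes are separated in $\mathcal G$ by a set of at most two nodes outside $S$. We first show that $S$ is split whenever $|S|\ge3$ and the induced graph $\mathcal G_S$ is disconnected.

Suppose not, and take a maximal counterexample $S$. Let $C$ be the set of nodes outside $S$ that have a neighbor in $S$. For $v\in C$, the set $S\cup\{v\}$ is not split either, so by maximality it induces a connected graph. Thus $v$ has a neighbor in every component of $\mathcal G_S$, and these components are full components of $\mathcal G-C$. Since $C$ separates them and $S$ is not split, $|C|\ge3$. So $C$ is thick, a contradiction.

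We now show, by induction on $|S|$, that $i\perp_{\rm a}j\mid\Gamma\setminus S$ whenever $i$ and $j$ lie in different components of $\mathcal G_S$. By composition, this implies (2). The case $|S|=2$ is (1).

Let $|S|\ge3$ and $C=\Gamma\setminus S$. Since $S$ is split, there is a partition $(A,B,D)$ of $\Gamma$ such that $D\subseteq C$, $|D|\le2$, no edge joins $A$ to $B$, $i\in A$, and $B$ meets $S$. Theorems 1 and 3 give $A\perp_{\rm a}B\mid D$. By weak union and decomposition,

$$i\perp_{\rm a}S\cap B\mid C.$$

If $j\in B$, we are done. Otherwise, the induction hypothesis for $S\cap A$ gives $i\perp_{\rm a}j\mid C\cup(S\cap B)$. Contraction and decomposition then give $i\perp_{\rm a}j\mid C$.

**Part 2.** Let $C$ be a thick separator. We recall two standard facts about decomposable graphs.

First, $C$ is complete (Dirac, 1961). Otherwise, shortest paths between two nonadjacent nodes of $C$ through two different full components would form a chordless cycle.

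Second, each full component has a node adjacent to all of $C$. To see this, take a node $v_0$ of the component with the most neighbors in $C$, and suppose it is not adjacent to $x\in C$. Let $v_0,\dots,v_r$ be a shortest path in the component to a neighbor of $x$. If some $y\in C$ were adjacent to $v_0$ but not to $v_r$, and $v_l$ were its last neighbor on the path, then $y,v_l,\dots,v_r,x$ would be a chordless cycle of length at least four. So $v_r$ has more neighbors in $C$ than $v_0$, a contradiction.

Label three nodes of $C$ as $1,2,3$. There are two cases.

- If all full components are single nodes, label three of them $4,5,6$, and use the first distribution in Proposition 2.
- Otherwise, take a full component with at least two nodes. Let $5$ be a node in it adjacent to all of $C$, and let $6$ be a neighbor of $5$ in it. Let $4$ be a node adjacent to all of $C$ in another full component. Use the second distribution in Proposition 2.

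In either case, every unlisted pair among these six nodes is an edge of $\mathcal G$. Put independent random signs at the remaining nodes. Their centered families are orthogonal to all others. Hence (1) holds, while $4\perp_{\rm a}5\mid C$ fails although $C$ separates $4$ from $5$.

It remains to make every edge $\{k,l\}$ of $\mathcal G$ appear in the ASG graph. Append to $X^k$ and $X^l$ symmetric random signs $\epsilon_k$ and $\epsilon_l$ with correlation $1/2$, the pair being independent of $X$. This preserves positivity. It adds to the two families the summands $\epsilon_k\mathcal A_k$ and $\epsilon_l\mathcal A_l$, which are orthogonal to all the old spaces. A statement $i\perp_{\rm a}j\mid D$ is therefore unchanged unless $\{i,j\}=\{k,l\}$, in which case it now fails. Doing this for each edge in turn gives $X\sim\mathrm{ASG}(\mathcal G)$. ∎

### Proof of Theorem 5

Let $\mathcal K_A=\mathcal A_\Gamma\ominus\mathcal A_{B\cup C}$ and $\mathcal K_B=\mathcal A_\Gamma\ominus\mathcal A_{A\cup C}$. The tuple $J^*r$ vanishes outside $A$ iff $r\in\mathcal K_A$, and similarly for $B$. So $\Theta_{AB}=0$ means $\mathcal K_A\perp\mathcal K_B$. In that case

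$$\mathcal A_\Gamma=\mathcal K_A\oplus\mathcal K_B\oplus(\mathcal A_{A\cup C}\cap\mathcal A_{B\cup C}).$$

If the last summand is $\mathcal A_C$, then $\mathcal A_{A\cup C}\ominus\mathcal A_C=\mathcal K_A$ and $\mathcal A_{B\cup C}\ominus\mathcal A_C=\mathcal K_B$. So ACI holds by (3).

Conversely, ACI gives the orthogonal decomposition

$$\mathcal A_\Gamma=(\mathcal A_{A\cup C}\ominus\mathcal A_C)\oplus(\mathcal A_{B\cup C}\ominus\mathcal A_C)\oplus\mathcal A_C,$$

from which both conditions follow. Since $\mathcal A_C\subseteq\mathcal A_{A\cup C}\cap\mathcal A_{B\cup C}\subseteq\mathcal N_C$, the second condition holds whenever $C$ is exact.

Finally, take the first five variables of Proposition 2, with $A=\{4\}$, $B=\{5\}$, and $C=123$. By (16), $\mathcal K_A=\mathcal E_4$ and $\mathcal K_B=\mathcal E_5$, so $\Theta_{AB}=0$. But $4\perp_{\rm a}5\mid123$ fails. ∎
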